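# Ensemble sizes that attain the quantum Cramér–Rao bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measurement on $N$ copies of a quantum state has Fisher information at most $N$ times Helstrom's matrix. We ask for which $N$ equality can be reached, at a given value of a multidimensional parameter. For pure states and for states of full rank the answer is known to be all $N$ or none. We show that for general finite-dimensional models the only restriction is that the set of such $N$ be closed under addition. Every set of positive integers with this property occurs, in a model where the bound cannot even be approached at the remaining sizes. In particular, we give an explicit model with 18 parameters in which the bound is attained for every even number of copies and for no odd number. The states are built from signed distributions that obey unsolvable counting constraints. Their dimension and number of parameters depend on the prescribed set.

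## I. INTRODUCTION

Suppose that we hold $N$ copies of a state $\rho(\theta)$ and wish to estimate the vector $\theta$. In classical statistics the Fisher information of $N$ independent observations is $N$ times that of one. Gill and Massar [1] found that the best quantum measurements need not behave in this way. For pure states, and for separable measurements on mixed states, they proved

$$\operatorname{tr}H^{-1}I^N\le N(d-1),$$

where $I^N$ is the Fisher information of the measurement, $H$ is Helstrom's information matrix and $d$ is the dimension. Their Theorem III exhibits a joint measurement on two mixed qubits that violates this inequality. The optimal information is therefore not additive, and they left open what joint measurements can achieve in general.

Here we determine how irregular this non-additivity can be at the upper limit of the information. Every measurement satisfies the quantum Cramér–Rao bound $I^N\le NH$. Call the size $N$ *efficient* if some measurement on exactly $N$ copies gives equality. Two efficient measurements can be carried out side by side, so the sum of two efficient sizes is efficient.

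One might expect much more to be true. Joint measurements help because noncommuting observables become more nearly compatible when they are averaged over many copies. This suggests that once one size is efficient all larger sizes are, or at least all sufficiently large ones. We show that both suggestions are false:

- There is a model whose efficient sizes are exactly the even numbers.
- Every set of positive integers that is closed under addition is the set of efficient sizes of some finite-dimensional model. For instance, the bound may be attained at $4,5,8,9,10$ and at every size from $12$ on, and missed at all other sizes.

Like the two-qubit example of [1], these statements concern one value of the parameter.

The first example rests on a counting argument. Imagine 19 coins of which exactly $9\frac12$ show heads. No probability distribution describes such coins. There is, however, a signed distribution that does so as far as low moments are concerned, and that is nonnegative on the squares of polynomials of low degree. This is enough to define a quantum model whose logarithmic derivatives represent the coins. An efficient measurement on $N$ copies would have to report, for each coin, an integer number of heads in $N$ tosses. These integers would add up to $19N/2$, which is impossible for odd $N$. For two copies the obstruction disappears, and we construct the measurement.

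Section II recalls the bound and earlier work, and Section III states the results. Sections IV to VII contain the proofs.

## II. QUANTUM CRAMÉR–RAO BOUND

A model is a smooth family $\rho(\theta)$ of states on a finite-dimensional Hilbert space, with $\theta\in\mathbb R^p$. Unless stated otherwise, all quantities are evaluated at $\theta=0$ and the derivatives $\rho_{,a}$ are linearly independent. The symmetric logarithmic derivatives $\lambda_a$ and Helstrom's matrix are defined by

$$\rho_{,a}=\tfrac12(\lambda_a\rho+\rho\lambda_a),\qquad H_{ab}=\operatorname{Re}\operatorname{tr}\rho\lambda_a\lambda_b .$$

We write $\rho^N=\rho^{\otimes N}$. Its logarithmic derivative $\lambda_a^N$ is the sum of the operators $\lambda_a$ acting on the separate copies.

A measurement $M=(M_\xi)$ on $N$ copies has outcome probabilities $\pi_\xi=\operatorname{tr}\rho^NM_\xi$ and Fisher information

$$I^N(M)_{ab}=\sum_{\xi:\ \pi_\xi>0}\frac{\partial_a\pi_\xi\,\partial_b\pi_\xi}{\pi_\xi}.$$

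The quantum Cramér–Rao bound [2,3] is $I^N(M)\le NH$. We measure the shortfall with the trace used by Gill and Massar:

$$\delta_N=Np-\sup_M\operatorname{tr}H^{-1}I^N(M)\ \ge 0 .\tag{1}$$

It suffices to take the supremum over measurements with finitely many outcomes, since the information of any measurement is a limit of the informations of its finite coarse-grainings. If $N$ is efficient, then $\delta_N=0$. If $\delta_N>0$, no sequence of measurements on $N$ copies approaches the bound.

Several cases are well understood. With one parameter the bound can always be attained [3]. For pure states it can be attained exactly when $\operatorname{tr}\rho[\lambda_a,\lambda_b]=0$ for all $a,b$, whatever the value of $N$ [4]. For mixed states the same condition decides whether the bound is reached per copy as $N\to\infty$ [5]. This follows from the asymptotic attainability of Holevo's bound [6,7].

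At finite $N$, Conlon, Suzuki, Lam and Assad [8] proved that a model of full rank which misses the bound on one copy misses it on every number of copies. They also showed that persistence results of this kind can fail at lower rank. Li [9] gave a model in which Holevo's bound is attained with two copies but not with one. These two papers are the closest to ours. A necessary commutation condition at general rank is given in [10], and deciding attainability is NP-hard [11]. See also [12] on the size of collective measurements.

The hierarchy of [13] allows joint measurements on *at most* $N$ copies at a time, and is monotone by definition. Our question concerns exactly $N$ copies. To our knowledge, no model was known in which the bound is attained at one size and missed at a larger one.

## III. RESULTS

We begin with the explicit example.

**Theorem I (even and odd ensembles).** There is a model with 18 parameters, whose states have rank 19 in a space of dimension at most 171, with the following property at $\theta=0$. Every even $N$ is efficient, and $\delta_N>0$ for every odd $N$.

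Our main result describes all the possibilities.

**Theorem II (all sets of efficient sizes).** A set $S$ of positive integers is the set of efficient sizes of some finite-dimensional model at $\theta=0$ if and only if $S$ is closed under addition. The model can be chosen of constant rank, and such that $\delta_N>0$ for every $N\notin S$.

This translates directly into a statement about the mean quadratic error of locally unbiased estimators. For every positive definite cost matrix $C$, these models satisfy

$$N\inf_M\operatorname{tr}C\,I^N(M)^{-1}\ \ge\ \operatorname{tr}CH^{-1},$$

with equality exactly when $N\in S$.

The states we construct have a kernel, and Fisher information can be discontinuous at such states. The next result shows that the effect does not come from a discontinuity.

**Theorem III (stability).** Consider any of the models constructed for Theorem I, or for a nonempty set $S$ in Theorem II, and fix $N$.

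(a) If $\delta_N>0$ at $\theta=0$, then $\delta_N$ is bounded away from zero in a neighbourhood of $\theta=0$.

(b) For the full-rank model $(1-\varepsilon)\rho(\theta)+\varepsilon\mathbb 1/d$, the shortfall at $\theta=0$ tends to $\delta_N$ as $\varepsilon\to0$.

Apart from textbook facts, the proofs use one published result, Grigoriev's positivity theorem [14]. It is stated in Section V A.

## IV. MODELS BUILT FROM SIGNED DISTRIBUTIONS

### A. Preliminary results

We use the standard expression of the shortfall as a squared distance (compare [3,8,10]). Give each outcome $\xi$ real labels $y_a(\xi)$. By Naimark's theorem we may regard $M$ as a projective measurement $(P_\xi)$ on a larger space. Put $Y_a=\sum_\xi y_a(\xi)P_\xi$. These operators commute.

**Lemma 1.** For every model and every measurement,

$$\operatorname{tr}\bigl(NH-I^N(M)\bigr)=\min_y\sum_a\bigl\|(Y_a-\lambda_a^N)\sqrt{\rho^N}\bigr\|_2^2 ,\tag{2}$$

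where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

*Proof.* The term with index $a$ equals

$$\sum_\xi\operatorname{tr}M_\xi\bigl(\lambda_a^N-y_a(\xi)\bigr)\rho^N\bigl(\lambda_a^N-y_a(\xi)\bigr)
=NH_{aa}+\sum_\xi\bigl(y_a(\xi)^2\pi_\xi-2y_a(\xi)\,\partial_a\pi_\xi\bigr).\tag{3}$$

If $\pi_\xi=0$, then also $\partial_a\pi_\xi=0$. For the other outcomes the best label is $\partial_a\pi_\xi/\pi_\xi$. ∎

Since $NH-I^N(M)\ge0$, this matrix vanishes when its trace does.

Now consider finitely many bits $x_a\in\{0,1\}$. Every function of the bits is a multilinear polynomial, and $\mathcal P_t$ denotes the functions of degree at most $t$. A *signed law* is a real signed measure of total mass one on the strings of bits. We write $E[f]$ for the integral of $f$.

A signed law is *$t$-positive* if $E[|f|^2]\ge0$ for all $f\in\mathcal P_t$. Mixtures of $t$-positive laws are $t$-positive. So are products of such laws on disjoint sets of bits, because a tensor product of nonnegative forms is nonnegative.

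### B. The model

Let $E$ be 2-positive. We apply to it the truncated Gelfand–Naimark–Segal construction familiar from moment problems [15]. Let $\mathcal H$ be the complex space $\mathcal P_2$, with inner product $\langle f|g\rangle=E[\bar fg]$, modulo the functions of norm zero. Let $V\subset\mathcal H$ be the image of $\mathcal P_1$, and let $\Pi$ be the projector onto $V$.

Multiplication by $x_a$ defines a map $T_a:V\to\mathcal H$. To see that it is well defined, suppose that $f\in\mathcal P_1$ has norm zero. Since $x_a^2=x_a$, we have $\|x_af\|^2=\langle f|x_af\rangle=0$.

Extend $T_a$ by zero on $V^\perp$. The operator $\Pi T_a$ is Hermitian, and hence so is

$$L_a=T_a+T_a^\dagger-\Pi T_a .$$

This operator agrees with $T_a$ on $V$. The *model of $E$* is

$$\rho(\theta)=\frac{e^{\theta\cdot L/2}\,\Pi\,e^{\theta\cdot L/2}}{\operatorname{tr}\Pi e^{\theta\cdot L}} .\tag{4}$$

It has constant rank. At $\theta=0$ the state is proportional to $\Pi$, and $\lambda_a=L_a-\operatorname{tr}\rho L_a$. The constants can be absorbed in the labels, so in (2) we may replace $\lambda_a^N$ by $L_a^N$, the sum of the $L_a$ over the copies.

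The derivatives of (4) may be linearly dependent. In that case we keep a maximal independent subset of them and set the other parameters to zero. The discarded derivatives are fixed linear combinations of those kept. Hence $NH-I^N(M)$ vanishes, or tends to zero, for the reduced family exactly when it does for the full family. We may therefore work with all the indices $a$.

For $N$ copies, arrange the bits in an array $(x_a^l)$ with one row $l=1,\dots,N$ for each copy. Vectors of $\mathcal H^{\otimes N}$ are represented by functions of the array, with the inner product given by $E^{\otimes N}$. The subspace $V^{\otimes N}$ is represented by the functions of degree at most one in each row. On this subspace $L_a^N$ is multiplication by the column sum

$$X_a=\sum_{l=1}^N x_a^l .$$

### C. A necessary condition

An efficient measurement must produce a true probability distribution for the column sums.

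**Lemma 2.** Suppose that $\delta_N=0$ in the model of $E$. Then there is a random vector $z$, with coordinates in $\{0,\dots,N\}$, such that:

(i) each pair $(z_a,z_b)$ has the law that $(X_a,X_b)$ has under $E^{\otimes N}$;

(ii) $u\cdot z=Nc$ almost surely, for every real vector $u$ and number $c$ with $E[(u\cdot x-c)^2]=0$.

*Proof.* By Lemma 1 there is a sequence of labelled measurements along which

$$\|(Y_a-L_a^N)f\|\to0\qquad\text{for all }a\text{ and all }f\in V^{\otimes N}.\tag{5}$$

Let $\Omega\in V^{\otimes N}$ be the unit vector represented by the constant function 1. Let $g_{a,t}$ be the vector represented by the indicator of $X_a=t$. This indicator has degree at most one in each row, so $g_{a,t}\in V^{\otimes N}$. Moreover,

$$\Omega=\sum_{t=0}^Ng_{a,t},\qquad L_a^Ng_{a,t}=t\,g_{a,t}.$$

By (5), $\|(Y_a-t)g_{a,t}\|\to0$. Therefore $\|\varphi(Y_a)g_{a,t}-\varphi(t)g_{a,t}\|\to0$ for every bounded continuous real function $\varphi$. Summing over $t$, we obtain for any two such functions

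$$\langle\Omega|\varphi(Y_a)\psi(Y_b)|\Omega\rangle\ \to\ E^{\otimes N}[\varphi(X_a)\psi(X_b)].$$

Thus the joint probability distributions of the commuting operators $Y_a$ in the state $\Omega$ form a tight sequence. Any weak limit point has coordinates in $\{0,\dots,N\}$ and satisfies (i).

If $u\cdot x-c$ has norm zero, then $(u\cdot L^N)\Omega=Nc\,\Omega$. By (5), $\|(u\cdot Y-Nc)\Omega\|\to0$, which gives (ii). ∎

### D. A sufficient condition

Call a signed law $F$ on arrays with $N$ rows *readable* if

$$F\bigl[\mathbf 1_{\{X=y\}}\,|f|^2\bigr]\ge0\tag{6}$$

for every value $y$ of the vector of column sums and every function $f$ of total degree at most $N$.

Probability distributions are readable. An $N$-positive law is readable if the column sums are constant on its support. Mixtures of readable laws are readable, and so are their products on disjoint sets of columns.

Say that two signed laws on such arrays *match* if they agree on all functions of total degree at most $2N+2$.

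**Lemma 3.** If $E^{\otimes N}$ matches a readable law $F$, then $N$ is efficient in the model of $E$.

*Proof.* Let $\mathcal G\subset\mathcal H^{\otimes N}$ be the subspace represented by the functions

$$\phi=f_0+\sum_aX_af_a ,$$

where $f_0$ and the $f_a$ have degree at most one in each row. On the set $\{X=y\}$ such a function equals $f_0+\sum_ay_af_a$, which has total degree at most $N$. By (6), each quadratic form

$$\phi\mapsto F\bigl[\mathbf 1_{\{X=y\}}|\phi|^2\bigr]$$

is therefore nonnegative.

The function $|\phi|^2$ has degree at most $2N+2$. So these forms add up to $F[|\phi|^2]=E^{\otimes N}[|\phi|^2]=\|\phi\|^2$. In particular, each form vanishes on the functions of norm zero, and defines a positive operator $M_y$ supported on $\mathcal G$. The sum of the $M_y$ is the projector onto $\mathcal G$.

Give $M_y$ the label $y$. Complete the measurement with the projector onto $\mathcal G^\perp$, labelled zero.

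For $f\in V^{\otimes N}$, the vector $(L_a^N-y_a)f$ lies in $\mathcal G$. It is represented by $(X_a-y_a)f$, which vanishes on $\{X=y\}$, so $M_y$ annihilates it. The projector onto $\mathcal G^\perp$ annihilates $L_a^Nf$. Hence every term on the left of (3) is zero, with $L_a^N$ in place of $\lambda_a^N$. Lemma 1 gives $I^N(M)=NH$. ∎

## V. EVEN AND ODD ENSEMBLES

### A. Strings of fractional weight

Write $(k)_j=k(k-1)\cdots(k-j+1)$. For real $k$, define a signed law $E_{n,k}$ on $n$ bits by

$$E_{n,k}\Bigl[\prod_{a\in A}x_a\Bigr]=\frac{(k)_{|A|}}{(n)_{|A|}} .\tag{7}$$

It is invariant under permutations of the bits. For an integer $k$ between $0$ and $n$, it is the uniform distribution on the strings of weight $k$.

Let $s=\sum_ax_a$. If $f$ is a monomial in $j<n$ distinct bits, then $sf$ is $jf$ plus $n-j$ monomials of degree $j+1$. So (7) gives $E_{n,k}[sf]=kE_{n,k}[f]$. It follows that

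$$E_{n,k}[(s-k)f]=0\quad(\deg f<n),\qquad E_{n,k}[P(s)]=P(k)\quad(\deg P\le n).\tag{8}$$

The following result is due to Grigoriev [14]; another proof is given in [16].

**Positivity theorem.** If $t$ is a positive integer with $2t<n$, and $t\le k\le n-t$, then $E_{n,k}$ is $t$-positive.

### B. Proof of Theorem I

Take the model of $E=E_{19,k}$ with $k=19/2$. This law is 2-positive.

*Size of the model.* By (8), $(s-k)f$ has norm zero for every $f\in\mathcal P_1$. Since $s-k$ vanishes at no string, these functions form a space of dimension 20. As $\dim\mathcal P_2=191$, we get $d\le171$.

Each bit has variance $1/4$, and two different bits have covariance $-1/72$. The kernel of the covariance matrix is therefore spanned by $(1,\dots,1)$, and $\dim V=19$.

A combination $\sum_au_a\rho_{,a}$ vanishes exactly when $u\cdot L$ acts on $V$ as a scalar. This holds for $u=(1,\dots,1)$. Applying the operator to the constant function shows that it holds only for multiples of this vector. There are thus 18 independent parameters.

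*Odd $N$.* If $\delta_N=0$, Lemma 2(ii) provides integers $z_a$ with sum $19N/2$. So $\delta_N>0$ for every odd $N$.

*Two copies.* Let $s_1,s_2$ be the row sums, and let $j=\sum_ax_a^1x_a^2$ be the number of columns equal to $11$. The average over column permutations of a monomial of degree at most 6 is a linear combination of the functions

$$s_1^\alpha s_2^\beta j^\gamma,\qquad \alpha+\beta+2\gamma\le6 .\tag{9}$$

Indeed, the average is proportional to a sum, over distinct columns, of a product of factors $x_a^1$, $x_a^2$ and $x_a^1x_a^2$. Inclusion–exclusion over coinciding columns expresses it through the unrestricted sums $s_1,s_2,j$, and merging factors never raises the degree.

By (8), the mean of (9) under $E^{\otimes2}$ is $k^{\alpha+\beta}E^{\otimes2}[j^\gamma]$. By (7), $E^{\otimes2}[(j)_i]=(k)_i^2/(19)_i$. For $i=1,2,3$ these numbers are

$$\frac{10944}{2304},\qquad\frac{43928}{2304},\qquad\frac{145350}{2304}.$$

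They are also the first three factorial moments of the probability distribution

$$\Pr(j=3),\ \Pr(j=4),\ \Pr(j=5),\ \Pr(j=6)\ =\ \frac{271}{2304},\ \frac{991}{2304},\ \frac{85}{2304},\ \frac{957}{2304}.\tag{10}$$

Define a signed law $F$ as follows. Draw $j$ from (10). Choose uniformly $j$ columns to be $11$ and another $j$ columns to be $00$. On the remaining $h=19-2j$ columns, give the first row the law $E_{h,h/2}$ and let the second row be its complement.

Given these random choices, the column sums are fixed. The conditional law is 2-positive, since $h\ge7$. Hence $F$ is readable.

If $\sigma$ is the weight of the first row on the remaining columns, then $s_1=j+\sigma$ and $s_2=j+h-\sigma$. By (8), the conditional mean of (9) is $k^{\alpha+\beta}j^\gamma$. Thus $F$ and $E^{\otimes2}$ agree on all the functions (9). Both laws are invariant under column permutations, so they match.

By Lemma 3 the size 2 is efficient, and hence so is every even size. ∎

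## VI. ARBITRARY SETS OF EFFICIENT SIZES

Two further ingredients are needed. The first extends the two-copy construction to any number of fractional weights whose sum is an integer. The second expresses membership in $S$, up to a given size, through parity checks.

### A. Combining fractional weights

The next lemma uses polynomial interpolation between integer weights. This device is common in sum-of-squares lower bounds [14,17].

**Lemma 4.** Fix $N$ and $K>0$. For all sufficiently large $n$ the following holds. If $k_1,\dots,k_N$ are real numbers with $|k_l-n/2|\le K$ whose sum is an integer, then

$$\mathbf E=E_{n,k_1}\otimes\cdots\otimes E_{n,k_N}$$

matches a readable law.

*Proof.* For $N=1$ the law $\mathbf E$ is a probability distribution. Assume $N\ge2$ and put $D=2N+2$.

*Step 1: reduction to counts.* Each column shows a pattern $c\in\{0,1\}^N$. Let $m_c$ be the number of columns with pattern $c$. Let $s=(s_1,\dots,s_N)$ be the row sums, and let $w=(m_c)_{|c|\ge2}$ list the counts of the patterns with at least two ones. The other counts are affine functions of $s$ and $w$:

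$$m_{e_l}=s_l-\sum_{|c|\ge2}c_l\,m_c,\qquad m_0=n-\sum_{c\ne0}m_c .\tag{11}$$

Here $e_l$ is the pattern with a single one, in row $l$.

Permute the columns of a fixed array at random. The probability that $i$ given columns show prescribed patterns is $\prod_c(m_c)_{i_c}/(n)_i$, where pattern $c$ is prescribed $i_c$ times. Hence the permutation average of a function $f$ of degree at most $D$ is a polynomial $P_f(s,w)$ of degree at most $D$.

The law $\mathbf E$ is invariant under column permutations. Each of the variables $s_l$ and $m_c$ has degree at most one in each row. For $n>D$, equation (8) therefore allows us to replace $s$ by $k=(k_1,\dots,k_N)$:

$$\mathbf E[f]=\mathbf E[P_f(k,w)].\tag{12}$$

*Step 2: a readable law for each value of $w$.* Let $w^\circ$ be an integer vector. Define real counts $m_c^\circ$ by putting $s=k$ and $w=w^\circ$ in (11). Call $w^\circ$ *admissible* if all the $m_c^\circ$ are at least $ND$. For admissible $w^\circ$ we construct a readable law $F_{w^\circ}$ with

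$$F_{w^\circ}[f]=P_f(k,w^\circ)\qquad(\deg f\le D).\tag{13}$$

For $l=2,\dots,N$, choose $\kappa_l\in[N,N+1)$ congruent to $m_{e_l}^\circ$ modulo 1. Form a group of $D$ columns, each of which has pattern $e_l$ or $e_1$. Give the $D$ indicators of the pattern $e_l$ the law $E_{D,\kappa_l}$. This law is $N$-positive by the positivity theorem. Take the product over the $N-1$ groups.

Fill the other columns with fixed patterns. Use $m_{e_l}^\circ-\kappa_l$ columns of pattern $e_l$ for $l\ge2$, and

$$m_{e_1}^\circ-\sum_{l\ge2}(D-\kappa_l)$$

columns of pattern $e_1$. For each remaining pattern $c$, use $m_c^\circ$ columns. These numbers are integers because $\sum_lk_l$ is an integer, and they are nonnegative by admissibility. The total number of columns is $n$.

The resulting law is $N$-positive and has constant column sums, so it is readable. Its average $F_{w^\circ}$ over column permutations is readable too.

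Let $\sigma_l$ be the number of columns of pattern $e_l$ in group $l$. On the support of the law we have $w=w^\circ$ and

$$s_l=k_l+\sigma_l-\kappa_l\quad(l\ge2),\qquad s_1=k_1-\sum_{l\ge2}(\sigma_l-\kappa_l).$$

Thus $P_f(s,w^\circ)$ has degree at most $D$ in each $\sigma_l$. By (8), its mean is obtained by setting $\sigma_l=\kappa_l$. This proves (13).

In view of (12) and (13), it remains to find a probability distribution on admissible vectors $w^\circ$ that has the same moments, up to order $D$, as $w$ has under $\mathbf E$.

*Step 3: the moments are nearly Gaussian.* Put $\bar m=2^{-N}n$ and $\zeta_c=(m_c-\bar m)/\sqrt n$. Let $\zeta=(\zeta_c)_{|c|\ge2}$.

Suppose first that the $k_l$ are integers within a bounded distance of $n/2$. Then $\mathbf E$ is a probability distribution. The probability of a vector of nonnegative counts with row sums $k$ is proportional to $1/\prod_cm_c!$, and hence to

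$$W=\exp\Bigl(-\sum_c\bigl[\Phi(m_c)-\Phi(\bar m)\bigr]\Bigr),\qquad\Phi(m)=\log\Gamma(m+1).$$

We have $1/(m+1)\le\Phi''(m)\le1/m$ and $\sum_c(m_c-\bar m)=0$. Taylor's formula gives $W\le e^{-|\zeta|^2/4}$ everywhere. Uniformly for bounded $\zeta$, it also gives

$$W=\exp\Bigl(-2^{N-1}\sum_c\zeta_c^2+o(1)\Bigr)=e^{-Q(\zeta)+o(1)} .$$

Here $Q$ is the positive definite form obtained by eliminating $\zeta_0$ and the $\zeta_{e_l}$ through (11) with $s_l=n/2$. It depends only on $N$.

The vector $\zeta$ ranges over a grid of mesh $n^{-1/2}$. By dominated convergence of Riemann sums, its moments tend to those of the Gaussian distribution with density proportional to $e^{-Q}$.

Now let the $k_l$ be real. By (7), a moment of $\zeta$ of order at most $D$ is a polynomial of degree at most $D$ in each $k_l$. Interpolate it at the integers $\lfloor n/2\rfloor,\dots,\lfloor n/2\rfloor+D$ in each variable. The Lagrange coefficients sum to one and are bounded independently of $n$. So these moments have the same Gaussian limits, uniformly for $|k_l-n/2|\le K$.

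*Step 4: matching the moments exactly.* Let $v(\zeta)$ be the vector of all monomials in $\zeta$ of degrees $1$ to $D$. Its Gaussian mean lies in the interior of the convex hull of the range of $v$. Otherwise a supporting hyperplane would give a nonzero, nonnegative polynomial with Gaussian mean at most zero.

The Gaussian mean is therefore interior to the convex hull of finitely many points $v(\zeta^1),\dots,v(\zeta^r)$. This property survives small changes of the mean and of the points. Replace the mean by $\mathbf E[v(\zeta)]$, and round each $\zeta^i$ to the grid of integer values of $w$. Both changes tend to zero as $n\to\infty$, uniformly in $k$.

All the counts at the rounded points are $\bar m+O(\sqrt n)$, so these points are admissible for large $n$. The convex combination that gives $\mathbf E[v(\zeta)]$ is the required probability distribution. ∎

### B. A code that recognizes sums

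Let $S$ be the set of all nonempty sums of the positive integers $N_1,\dots,N_J$, with repetitions allowed. The next construction uses the classical relation between the bias of a binary bilinear form and its rank [18].

**Lemma 5.** For all positive integers $D$ and $G$ there are a length $\nu$ and a linear code $\mathcal C\subset\mathbb F_2^\nu$ with the following properties.

(a) For each $i$ there is a random array of bits with $N_i$ rows and $\nu$ columns, whose rows sum modulo 2 to a word of $\mathcal C$. The entries in any $D$ of its columns are independent, and each equals 1 with probability $1/4$.

(b) If $1\le N\le G$ and $N\notin S$, no random word $z\in\mathcal C$ has pairwise independent coordinates with $\mathbb E(-1)^{z_a}=2^{-N}$ for all $a$.

*Proof.* Take a large integer $h$ and put $\nu=h^3$. For $a\le\nu$, $i\le J$ and $l\le N_i$, choose vectors $\alpha_{ail},\beta_{ail}\in\mathbb F_2^h$ independently and uniformly. The code consists of the words

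$$z_a=\sum_{i=1}^J\sum_{l=1}^{N_i}\alpha_{ail}^\top B_i\,\beta_{ail},\tag{14}$$

where $B_1,\dots,B_J$ range over all $h\times h$ matrices over $\mathbb F_2$.

Fix these matrices. For uniform $\alpha$ and $\beta$, the mean of $(-1)^{\alpha^\top B\beta}$ is $\Pr(B\beta=0)=2^{-\operatorname{rank}B}$. The signs $(-1)^{z_a}$ are therefore independent with mean $2^{-t}$, where

$$t=\sum_iN_i\operatorname{rank}B_i\ \in\ S\cup\{0\}.$$

Put $\eta=2^{-G-2}$. By Hoeffding's inequality, the average of the $\nu$ signs differs from $2^{-t}$ by more than $\eta$ with probability at most $2e^{-\nu\eta^2/2}$. There are only $2^{Jh^2}$ choices of the matrices. So with probability tending to one as $h\to\infty$, every word satisfies

$$\Bigl|\frac1\nu\sum_a(-1)^{z_a}-2^{-t}\Bigr|\le\eta\quad\text{for some }t\in S\cup\{0\}.\tag{15}$$

With probability tending to one, it is also true that every set of at most $D\max_iN_i$ of the vectors $\alpha$ is linearly independent, and likewise for the vectors $\beta$. Indeed, there are polynomially many nonempty subsets of this size, and each sums to zero with probability $2^{-h}$. Fix a choice with all these properties and with $\nu>\eta^{-2}$.

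For (a), draw $u,v\in\mathbb F_2^h$ independently and uniformly. In row $l$ and column $a$ put the bit $(u\cdot\alpha_{ail})(v\cdot\beta_{ail})$. Linear independence gives the stated distribution on any $D$ columns. The sum of the rows is the word (14) with $B_i=uv^\top$ and the other matrices zero.

For (b), pairwise independence would give

$$\mathbb E\Bigl(\frac1\nu\sum_a(-1)^{z_a}-2^{-N}\Bigr)^2\le\frac1\nu<\eta^2 .$$

But $|2^{-t}-2^{-N}|\ge2^{-N-1}\ge2\eta$ for every integer $t\ne N$. By (15), the expression in parentheses always has absolute value at least $\eta$. This is a contradiction. ∎

### C. Proof of Theorem II

The Fisher information of a product of two measurements is the sum of their informations. So the efficient sizes of any model are closed under addition.

For the converse, the empty set is realized by the two-parameter model of a pure qubit. There the Gill–Massar inequality gives $\delta_N\ge N$.

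Now let $S$ be nonempty and closed under addition, and let $q$ be the greatest common divisor of its elements. There is a $G$ such that $S$ contains every multiple of $q$ larger than $G$. Consequently $S$ is generated by finitely many numbers $N_1,\dots,N_J$.

Apply Lemma 5 with this $G$ and with $D=2\max_iN_i+2$. Describe the code by parity checks: choose a family $\mathcal R$ of subsets of $\{1,\dots,\nu\}$ such that $z\in\mathcal C$ exactly when $\sum_{a\in R}z_a$ is even for all $R\in\mathcal R$.

*The signed law.* Let $n$ be a large even integer. The bits are $b_1,\dots,b_\nu$, one block of $n$ bits for each $R\in\mathcal R$, and one further block of $n$ bits.

Under $E$ the bits $b_a$ are independent, and each equals 1 with probability $1/4$. Given $b$, the blocks have the product of the laws $E_{n,k_R}$ and, for the last block, $E_{n,k_0}$, where

$$k_R=\frac n2+\frac12\sum_{a\in R}b_a,\qquad k_0=\frac n2+\frac1q .\tag{16}$$

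All these weights lie within $K=\nu/2+1$ of $n/2$. Choose $n$ so large that the laws of the blocks are 2-positive, and that Lemma 4 holds with this $K$ for each of $N_1,\dots,N_J$. Then $E$ is 2-positive. We claim that its model has the required properties.

*Sizes outside $S$.* Suppose that $\delta_N=0$, and let $z$ be the random vector given by Lemma 2. By (8), the weight of each block minus the corresponding expression in (16) has norm zero. So Lemma 2(ii) applies to each block.

The coordinates of $z$ in the last block are integers with sum $Nn/2+N/q$. Hence $q$ divides $N$. If $N>G$, this already shows that $N\in S$.

Write $z_1,\dots,z_\nu$ for the coordinates that belong to the bits $b_a$. The coordinates in block $R$ are integers with sum

$$\frac{Nn}2+\frac12\sum_{a\in R}z_a .$$

Thus every parity check holds, and $(z_1,\dots,z_\nu)$ reduces modulo 2 to a word of $\mathcal C$. By Lemma 2(i), these coordinates are pairwise independent binomial variables with parameters $N$ and $1/4$. In particular, $\mathbb E(-1)^{z_a}=2^{-N}$. If $N\le G$, Lemma 5(b) now shows that $N\in S$.

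We conclude that $\delta_N>0$ for every $N\notin S$.

*Sizes in $S$.* It suffices to treat a generator $N=N_i$. Let $f$ be a function of degree at most $2N+2$ on arrays with $N$ rows. To compute $E^{\otimes N}[f]$, first integrate over the blocks. By (7) and (16), the result is a polynomial of degree at most $2N+2\le D$ in the bits $b_a^l$.

The mean of this polynomial is unchanged if the independent array $(b_a^l)$ is replaced by the array of Lemma 5(a). Make this replacement, keeping the conditional laws of the blocks. The new law matches $E^{\otimes N}$.

For every value of the new array, the sum of the rows satisfies all the parity checks. Hence the $N$ weights $k_R$ of each block $R$ have an integer sum. The same is true of the last block, because $q$ divides $N$.

By Lemma 4, the conditional law of each block therefore matches a readable law. Replacing each block by this readable law preserves all moments of degree at most $2N+2$. The result is a mixture of products of readable laws on disjoint sets of columns, so it is readable.

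Lemma 3 shows that $N$ is efficient. ∎

## VII. STABILITY

We now prove Theorem III, using a linearly independent set of parameters.

**(a)** Since the rank is constant, there are unitaries $U(\theta)$, tending to the identity as $\theta\to0$, such that $\tilde\rho=U^\dagger\rho(\theta)U$ has support $V$. Put $\tilde\lambda_a=U^\dagger\lambda_a(\theta)U$. The restriction of a logarithmic derivative to the support is unique, and at constant rank it depends continuously on the state and its derivative. Thus $\tilde\rho\to\rho$ and $\tilde\lambda_a\Pi\to\lambda_a\Pi$.

For small $\theta$ we have $\tilde\rho\ge\rho/2$. Apply Lemma 1 at $\theta$, rotating the measurement by $U^{\otimes N}$. With the optimal labels,

$$\operatorname{tr}\bigl(NH(\theta)-I^N(M,\theta)\bigr)\ \ge\ 2^{-N}\sum_a\bigl\|(Y_a-\tilde\lambda_a^N)\sqrt{\rho^N}\bigr\|_2^2 .$$

Replacing $\tilde\lambda_a^N$ by $\lambda_a^N$ changes the square root of the sum by $o(1)$, uniformly in the measurement. After this replacement the sum is bounded away from zero, by Lemma 1 and the hypothesis $\delta_N>0$. Since $H(\theta)$ is continuous, the claim follows.

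**(b)** The noise is a depolarizing channel, which can be absorbed into the measurement. Every information matrix of the noisy model is therefore an information matrix of the original model. Conversely, for a fixed measurement, the contributions of the outcomes with $\pi_\xi>0$ converge as $\varepsilon\to0$, and the other contributions are nonnegative.

Finally, in an eigenbasis of $\rho$ with eigenvalues $p_i$,

$$H_{ab}=\sum_{p_i+p_j>0}\frac{2\operatorname{Re}\,(\rho_{,a})_{ij}(\rho_{,b})_{ji}}{p_i+p_j}.$$

The derivatives have no matrix elements between two vectors of the kernel. Hence the Helstrom matrix of the noisy model tends to $H$. Together these facts show that the supremum in (1) converges. ∎

## VIII. CONCLUSIONS AND OPEN QUESTIONS

We have determined which sets of ensemble sizes can attain the quantum Cramér–Rao bound at a point of a finite-dimensional model. They are exactly the sets closed under addition. In this respect the non-additivity discovered by Gill and Massar is as irregular as it could be. Knowing that certain sizes are efficient guarantees only the sizes obtained by using their measurements side by side.

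The usual commutation criteria do not detect this structure. In the model of any 2-positive law, $\langle f|L_aL_b|g\rangle=E[x_ax_b\bar fg]$ is symmetric in $a$ and $b$ for $f,g\in V$. So the condition $\Pi[\lambda_a,\lambda_b]\Pi=0$ of [10] holds for every nonempty $S$, and with it the asymptotic condition of [5].

The theorems concern exact attainment, and the loss at the other sizes may be small. In Theorem I, for example, one can discard the odd copy, so the loss per copy vanishes for large ensembles. We have not determined how $\delta_N$ behaves along the odd integers.

Three other questions remain open:

1. What are the smallest dimension and rank for which an efficient size is followed by an inefficient one?
2. Can every set closed under addition be realized with a bounded number of parameters?
3. Can an irregular set of efficient sizes hold throughout an open set of parameter values?

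## References

[1] R. D. Gill and S. Massar, *State estimation for large ensembles*, Phys. Rev. A **61**, 042312 (2000); arXiv:quant-ph/9902063.

[2] C. W. Helstrom, *Quantum Detection and Estimation Theory* (Academic Press, 1976).

[3] S. L. Braunstein and C. M. Caves, Phys. Rev. Lett. **72**, 3439 (1994).

[4] K. Matsumoto, J. Phys. A **35**, 3111 (2002).

[5] S. Ragy, M. Jarzyna and R. Demkowicz-Dobrzański, Phys. Rev. A **94**, 052108 (2016).

[6] A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory* (North-Holland, 1982).

[7] K. Yamagata, A. Fujiwara and R. D. Gill, Ann. Statist. **41**, 2197 (2013); Y. Yang, G. Chiribella and M. Hayashi, Commun. Math. Phys. **368**, 223 (2019).

[8] L. O. Conlon, J. Suzuki, P. K. Lam and S. M. Assad, *The gap persistence theorem for quantum multiparameter estimation*, arXiv:2208.07386v4.

[9] C. Li, *Closing a single-copy gap to the Holevo bound with two-copy measurements*, arXiv:2609.36874.

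[10] J. Yang, S. Pang, Y. Zhou and A. N. Jordan, Phys. Rev. A **100**, 032104 (2019).

[11] L. O. Conlon *et al.*, *Deciding the attainability of the multiparameter quantum Fisher information is NP-hard*, arXiv:2609.35975.

[12] *Collective measurement size in multiparameter quantum sensing*, arXiv:2612.43993.

[13] H. Chen, Y. Chen and H. Yuan, *Information geometry under hierarchical quantum measurements*, arXiv:2206.13095.

[14] D. Grigoriev, *Complexity of Positivstellensatz proofs for the knapsack*, Comput. Complexity **10**, 139 (2001).

[15] M. Laurent, *Sums of squares, moment matrices and optimization over polynomials*, in *Emerging Applications of Algebraic Geometry* (Springer, 2009).

[16] T. Lee, A. Prakash, R. de Wolf and H. Yuen, *On the sum-of-squares degree of symmetric quadratic functions*, Proc. 31st Conference on Computational Complexity (2016).

[17] A. Potechin, *Sum of squares lower bounds from symmetry and a good story*, Proc. 10th Innovations in Theoretical Computer Science Conference (2019).

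[18] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes* (North-Holland, 1977), Chapter 15.
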